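# The price of regularity in optimal transport data recoding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Garès and Omer recode an outcome between two databases by coupling its two encodings within each covariate profile. Their method R-JOINT minimizes a transport cost plus λ times the L¹ variation of the couplings along a graph of profiles. We determine how small the two terms can be made together, in the worst case and for known marginals. Suppose that the costs lie in [0,1], that each row has at most Δ ≥ 2 costs below 1, and that the marginals vary by at most δ along an average edge. For ε ≤ 1/400, the least variation of an ε-optimal recoding has worst-case order

$$\min\Big\{\frac{\delta\log\Delta}{\varepsilon^2},\ \omega\Big(\frac{\delta\sqrt{\log\Delta}}{\varepsilon}\Big)\Big\},$$

where $\omega(u)=u\sqrt{1+\log(1/u)}$ for $u\le1$ and $\omega(u)=1$ otherwise. The upper and lower bounds match up to absolute constants. For small λ, they give the exact worst-case order of the variation of the R-JOINT solution. With $P$ uniform binary covariates on the Hamming graph and any number of categories, the worst ratio of the least variation to δ has exact order $\sqrt P/\varepsilon$.

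**Keywords.** Variable recoding; Optimal transportation; Total variation; Stability; Lower bounds.

## 1 Introduction

Two surveys often record the same trait on different scales, $Y$ and $Z$, with no subject measured on both. Garès and Omer [11] use the shared covariates $X$ to recode one scale into the other. Their method JOINT chooses, for each profile $x$, a cheapest coupling of the laws of $Y$ and $Z$ given $X=x$. Their method R-JOINT also penalizes the differences between the couplings of neighboring profiles, following [10]. It performs best in most of their experiments, with a weight λ chosen by simulation.

This raises a question about the objective itself. If the observable marginals change slowly with $x$, is there a recoding that is both nearly optimal and slowly changing? The answer limits every possible improvement of R-JOINT on these two criteria, since it concerns all feasible recodings.

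Theorem 1 answers the question up to absolute constants. For very slowly changing marginals, the variation can be amplified by a factor of order $\log\Delta/\varepsilon^2$. The factor $1/\varepsilon^2$ already occurs when each category has just two admissible translations. For larger changes the answer is nonlinear, and all regularity can be lost once δ reaches the order of $\varepsilon/\sqrt{\log\Delta}$.

Theorem 2 shows that the geometry of the covariates can replace any assumption on the scales. With $P$ uniform binary covariates, the worst amplification is of order $\sqrt P/\varepsilon$, and the critical weight λ is of order $\delta\sqrt P$. Achieving this requires sharing information between profiles.

Section 2 states the problem and Section 3 reviews earlier work. Section 4 constructs regular recodings, and Section 5 shows that they cannot be improved. Section 6 treats binary covariates.

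## 2 Statement of the problem and notation

### 2.1 The regularized model with known marginals

An *instance* consists of finite sets $\mathcal X,\mathcal Y,\mathcal Z$ together with:

- a positive probability μ on $\mathcal X$;
- a graph on $\mathcal X$ with nonnegative edge weights ν summing to 1;
- probability vectors $p_x$ on $\mathcal Y$ and $q_x$ on $\mathcal Z$, for each $x$;
- a cost $c\in[0,1]^{\mathcal Y\times\mathcal Z}$.

A *recoding* is a family $\pi=(\pi_x)$ in which $\pi_x$ is a coupling of $p_x$ and $q_x$. Its cost and variation are

$$\mathcal C(\pi)=\sum_x\mu_x\langle c,\pi_x\rangle,\qquad V(\pi)=\sum_{\{x,x'\}}\nu_{xx'}\|\pi_x-\pi_{x'}\|,$$

where $\|\cdot\|$ always denotes the entrywise $\ell^1$ norm. JOINT computes $v^*=\min\mathcal C$, and R-JOINT minimizes $\mathcal C+\lambda V$. These are models (11) and (21) of [11] with exact marginals, the total edge weight being absorbed into λ. Remark 2 covers relaxed marginals.

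A recoding is *ε-optimal* if $\mathcal C(\pi)\le v^*+\varepsilon$. An instance is *δ-regular* if $V(p)+V(q)\le\delta$. It has *ambiguity at most Δ* if every row of $c$ has at most Δ entries below 1. This always holds with $\Delta=|\mathcal Z|$. We study

$$\Phi(\delta,\varepsilon,\Delta)=\sup\ \min\{V(\pi):\pi\text{ is }\varepsilon\text{-optimal}\},$$

where the supremum is over δ-regular instances of ambiguity at most Δ.

### 2.2 Notation

Throughout, $\delta,\varepsilon,\lambda>0$ and $\Delta\ge2$. The symbols ≲, ≳ and ≍ hide absolute constants. The function ω of the abstract, with $\omega(0)=0$, is concave and nondecreasing. It satisfies $\min(u,1)\le\omega(u)\le\sqrt u$ and $\omega(Cu)\le C\omega(u)$ for $C\ge1$. Set

$$\Theta(\delta,\varepsilon,\Delta)=\min\{\delta\log\Delta/\varepsilon^2,\ \omega(\delta\sqrt{\log\Delta}/\varepsilon)\}.$$

We write $r=1-c$. The letter $e$ denotes a pair $(y,z)$, and $v$ denotes an element of $\mathcal Y\sqcup\mathcal Z$. The vector $b=(p,q)$ is indexed by $v$, and $\ell_v(\gamma)$ is the corresponding row or column sum of a matrix γ. Finally, $h_M(t)=\max(-M,\min(t,M))$.

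## 3 State of the art on stable transport plans

The analysis in [11] concerns consistency as the sample size grows. It does not compare the two terms of the objective.

The closest quantitative results concern the sensitivity of matchings. Yoshida and Zhang [18] compute $(1-\varepsilon)$-approximate matchings with sensitivity $\Delta^{O(1/\varepsilon)}$ in graphs of degree Δ. They also obtain sensitivity $\tilde O(\sqrt{n/\varepsilon})$ for an entropic fractional matching on $n$ vertices. Their setting differs from ours, with general graphs, edge deletions and multiplicative error. Perturbations of edge weights are studied in [15, 16]. For transport, stability in total variation is known for entropic plans [17] and quadratically regularized plans [13]. To our knowledge, these works do not determine the best modulus of continuity among all ε-optimal plans, or its dependence on a graph of covariates.

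Several of our tools are classical.

- Entropy [8] is combined with penalized marginals in [7]. An iteration count of order $\log n/\varepsilon^2$ appears in entropic allocation [1].
- The rounding procedure of Lemma 1 is from [2].
- Lemma 2 adapts the L¹ and truncation estimates for elliptic equations of [5, 4].
- Optimizing the reference measure in Section 6.1 is the device of rate-distortion theory [3].
- The integration by parts in Section 5 is the fingerprinting argument of differential privacy [9, 6].
- Section 6.2 uses Assouad's method. Matchings by translation in a high-dimensional grid appear, for another purpose, in [12].

## 4 Construction of a regular recoding

### 4.1 Restoring the marginals

**Lemma 1.** *To each nonnegative matrix γ and pair of probability vectors $b=(p,q)$, one can associate a coupling $\Gamma(\gamma,b)$ of $p$ and $q$ such that*

$$\langle r,\Gamma(\gamma,b)\rangle\ge\langle r,\gamma\rangle-\sum_v(\ell_v(\gamma)-b_v)_+,$$

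$$\|\Gamma(\gamma,b)-\Gamma(\gamma',b')\|\le16\|\gamma-\gamma'\|+10\|b-b'\|.$$

*Proof.* Scale down each row whose sum exceeds $p_y$, then each column whose sum exceeds $q_z$. The remaining row and column deficits $\sigma,\tau$ have equal mass. Add $\sigma\tau^T/\|\tau\|$, or nothing if $\tau=0$. The removed mass is at most $\sum_v(\ell_v(\gamma)-b_v)_+$, which gives the first inequality.

Radial retraction onto a ball is 2-Lipschitz in the vector and 1-Lipschitz in the radius. The two scaled matrices therefore differ by some $d\le4\|\gamma-\gamma'\|+2\|b-b'\|$. The added matrices differ by at most $\|\sigma-\sigma'\|+2\|\tau-\tau'\|\le3d+2\|b-b'\|$. Summing gives the second inequality. □

For upper bounds, we may assume that all marginals are positive. Indeed, mixing them with uniform distributions preserves δ-regularity, $v^*$ is continuous by Lemma 1, and recodings have convergent subsequences.

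### 4.2 A penalized model for one profile

Fix $0<\eta\le\kappa\le1/3$ and a nonnegative matrix $k$ with row sums at most 1. Write $(pk)_e=p_yk_e$ and

$$\Psi(\theta)=\frac{(\theta-1+3\kappa)_+^2}{2\kappa},\qquad \mathrm{KL}(\gamma|\gamma')=\sum_e\Big(\gamma_e\log\frac{\gamma_e}{\gamma'_e}-\gamma_e+\gamma'_e\Big).$$

Over nonnegative matrices carried by the support of $k$, consider

$$\max\Big\{\langle r,\gamma\rangle-\sum_vb_v\Psi\Big(\frac{\ell_v(\gamma)}{b_v}\Big)-\eta\,\mathrm{KL}(\gamma|pk)\ :\ \ell_v(\gamma)\le b_v\ \ \forall v\Big\}.\tag{1}$$

The Ψ-penalty lies between 0 and $2\Psi(1)=9\kappa$. The solution is unique, and it is positive on the support of $k$ because the entropy has infinite slope at zero.

Put $\theta_v=\ell_v(\gamma)/b_v$, and let $f_v\ge0$ be $\Psi'(\theta_v)$ plus the multiplier of constraint $v$. Since $\Psi'(1)=3$, the optimality conditions give

$$\gamma_e=p_yk_e\exp\Big(\frac{r_e-f_y-f_z}{\eta}\Big),\qquad \kappa\min(f_v,3)=(\theta_v-1+3\kappa)_+.\tag{2}$$

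**Lemma 2.** *Let $\gamma,\gamma'$ solve (1) for $b,b'$, with the same $k$. Define*

$$\delta_0=\|b-b'\|,\quad u=\frac{\delta_0}{\sqrt{\kappa\eta}},\quad g_e=\frac{p_y}{p'_y}\gamma'_e,\quad\mathcal F=\{e:\max(\gamma_e,g_e)>\eta p_yk_e\}.$$

*Then*

$$\sum_{\mathcal F}(\sqrt{\gamma_e}-\sqrt{g_e})^2\le4u,\qquad\sum_{\mathcal F}|\gamma_e-g_e|\le6\min\Big\{\frac{\delta_0}{\kappa\eta},\omega(u)\Big\}.$$

*Proof.* Assume $\delta_0>0$. All pairs below lie in the support of $k$. We have $\|g\|\le1$ and $\|g-\gamma'\|\le\|p-p'\|$. Thus $\ell_v(g)=b_v\theta'_v+\beta_v$, where $\beta$ vanishes on $\mathcal Y$ and $\|\beta\|\le\delta_0$.

Let $\varphi=f'-f$. By (2), $\eta\log(\gamma_e/g_e)=\varphi_y+\varphi_z$. If $\varphi_v>0$, then $f'_v>0$, and (2) gives

$$\theta'_v-\theta_v\ge\kappa\big(\min(f'_v,3)-\min(f_v,3)\big)\ge0.\tag{3}$$

The symmetric statement holds if $\varphi_v<0$. For bounded, odd, nondecreasing $h$,

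$$\sum_e(\gamma_e-g_e)\big(h(\varphi_y)+h(\varphi_z)\big)+\sum_vb_v(\theta'_v-\theta_v)h(\varphi_v)=-\sum_v\beta_vh(\varphi_v)\le\delta_0\sup|h|.\tag{4}$$

Every term on the left is nonnegative. Put

$$w_e=\gamma_e+g_e,\qquad d_e=(\gamma_e-g_e)^2/w_e,\qquad M_e=\max(|\varphi_y|,|\varphi_z|).$$

If $v$ is an endpoint of a pair in $\mathcal F$, then $\min(f_v,f'_v)<1+\eta\log(1/\eta)<2$. For such $v$, (3) gives $|\theta'_v-\theta_v|\ge\kappa\min(|\varphi_v|,1)$. Taking $h=\operatorname{sign}$ in (4) and using $\ell_v(w)\le2b_v+|\beta_v|$, we get

$$\sum_{\mathcal F}w_e\min(M_e,1)\le2\delta_0/\kappa+\delta_0\le3\delta_0/\kappa.\tag{5}$$

Taking $h=h_s$ and using $(\gamma_e-g_e)\log(\gamma_e/g_e)\ge2d_e$, we get

$$\sum_{M_e\le s}d_e\le s\delta_0/(2\eta)\qquad\text{for all }s>0.\tag{6}$$

Let $s_1=\sqrt{\eta/\kappa}\le1$. The pairs of $\mathcal F$ with $M_e>s_1$ have $\sum w_e\le3u$ by (5). Those with $M_e\le s_1$ have $\sum d_e\le u/2$ by (6). Since $(\sqrt{\gamma_e}-\sqrt{g_e})^2\le d_e\le w_e$, the first claim follows.

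Next, $|\gamma_e-g_e|=w_e\tanh(|\varphi_y+\varphi_z|/2\eta)\le w_e\min(M_e,1)/\eta$. By (5), the second sum of the lemma is at most $3\delta_0/(\kappa\eta)$. It is also at most 2, so it remains to bound it by $6\omega(u)$ when $u<1$.

Set $s_0=us_1$. Pairs with $M_e>s_1$ contribute at most $3u$. Pairs with $M_e\le s_0$ contribute at most $(2\sum_{M_e\le s_0} d_e)^{1/2}\le u$. For the remaining pairs, write $1/M_e=1/s_1+\int_{M_e}^{s_1}s^{-2}ds$. Then (6) yields

$$\sum_{s_0<M_e\le s_1}\frac{d_e}{M_e}\le\frac{\delta_0}{2\eta}\big(1+\log(1/u)\big).$$

By Cauchy–Schwarz and (5), their contribution is at most $(\sum w_eM_e)^{1/2}(\sum d_e/M_e)^{1/2}\le\sqrt{3/2}\,\omega(u)$. The total is below $6\omega(u)$. □

### 4.3 The resulting recoding

Solve (1) in every profile with the same $k$, and set

$$\pi_x=\Gamma\big((\gamma_x-\eta p_xk)_+,\,b_x\big).$$

In the notation of Lemma 2, passing through $(g-\eta pk)_+$ shows that two truncated matrices differ by at most $\sum_{\mathcal F}|\gamma_e-g_e|+\delta_0$. Also $\delta_0\le4\min\{\delta_0/(\kappa\eta),\omega(u)\}$, because $\delta_0\le4$. On a δ-regular instance, Lemmas 1 and 2 and Jensen's inequality therefore give

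$$V(\pi)\le200\min\Big\{\frac{\delta}{\kappa\eta},\ \omega\Big(\frac{\delta}{\sqrt{\kappa\eta}}\Big)\Big\},\qquad\langle r,\pi_x\rangle\ge\langle r,\gamma_x\rangle-\eta.\tag{7}$$

**Proposition 1.** *If $\varepsilon\le1$, then $\Phi(\delta,\varepsilon,\Delta)\lesssim\Theta(\delta,\varepsilon,\Delta)$.*

*Proof.* Take $k_e=\mathbb 1_{\{r_e>0\}}/\Delta$, $\kappa=\varepsilon/11$ and $\eta=\kappa/(1+\log\Delta)$. Restricting an optimal coupling to the support of $k$ leaves its reward $\langle r,\cdot\rangle$ unchanged. The restriction is feasible in (1), with KL term at most $1+\log\Delta$. Hence $\langle r,\gamma_x\rangle$ is within $10\kappa$ of the optimal reward. Now apply (7). □

## 5 A matching lower bound

### 5.1 Construction of the instance

Fix integers $D,s,R\ge1$. Cut each edge of the cube $\{-1,1\}^s$ into $R$ equal segments, giving $L=Rs2^{s-1}$ segments. Call their endpoints *nodes*.

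The outcome has $D$ items. For each item, the first scale reports a segment and the second reports a node. We identify segments with their midpoints, so that $y,z\in[-1,1]^{D\times s}$. Set $c_{yz}=0$ if every $z_i$ is an endpoint of $y_i$, and $c_{yz}=1$ otherwise. The ambiguity is $2^D$. When $c_{yz}=0$, each $R(z_i-y_i)$ is a signed basis vector of $\mathbb R^s$.

Consider one item, and give each cube edge a bias $\alpha\in[-1,1]$. Draw a uniform segment. Move to its upper endpoint with probability $(1+\alpha)/2$, and to its lower endpoint otherwise. The resulting law $Q^\xi$ gives mass $1/L$ to each node that is not a corner. It gives mass $(s+\xi_w)/(2L)$ to the corner $w$, where

$$\xi_w=\sum_jw_j\alpha(w,j)$$

and $\alpha(w,j)$ is the bias of the edge at $w$ in direction $j$. For $a\in[-\frac12,\frac12]^s$, the choice $\alpha(w,j)=a_j$ gives $\xi_w=\langle a,w\rangle$.

More generally, every odd function ξ with $|\xi_w-\langle a,w\rangle|\le1/4$ for all $w$ can be obtained. To see this, let $\mathcal W=\{w:w_1=1\}$. For each $w\in\mathcal W$, follow the path from $-w$ to $w$ that flips coordinates $1,\dots,s$ in order. Add $(\xi_w-\langle a,w\rangle)w_j$ to the bias of its $j$th edge. The changes cancel at intermediate corners and give the required corrections at $\pm w$. An edge belongs to at most two such paths, so the biases stay in $[-1,1]$.

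We now define the covariates. Suppose that $\tau=\delta L\le1/4$, and draw $a$ uniformly in $[-\frac12,\frac12]^{D\times s}$. For $i\le D$ and $w\in\mathcal W$, obtain $X_{iw}$ by rounding $\langle a_i,w\rangle$ randomly down or up to $\tau\mathbb Z$. Given $a$, the roundings are independent and unbiased. Let μ be the law of $X$. Take

$$p_x\text{ uniform},\qquad q_x=\bigotimes_{i\le D}Q^{x_i},$$

where $x_i$ is extended to an odd function on the corners. By the preceding paragraph, $v^*=0$.

Let $X^{iw-}$ and $X^{iw+}$ be $X$ with its entry $(i,w)$ rounded down and up, respectively. Let ν be the law of this pair for uniform $(i,w)$. Neighboring profiles thus differ by one level of one covariate. They satisfy $\|q_x-q_{x'}\|=\tau/L=\delta$, so the instance is δ-regular.

### 5.2 Variation of nearly optimal recodings

**Proposition 2.** *If $\varepsilon\le1/400$ and $R^2s\le D/(400\varepsilon)^2$, every ε-optimal recoding of this instance satisfies $V(\pi)\ge Rs\delta/3$.*

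*Proof.* Define the mean admissible displacement and its conditional expectation by

$$m(\gamma)=\sum_{c_{yz}=0}\gamma_{yz}\,R(z-y),\qquad\bar m(a)=\mathbb E[m(\pi_X)\mid a].$$

We bound $\mathbb E\langle2a,\bar m(a)\rangle$ from below using the cost, then from above using the variation.

Fix $a$. Since $Q^\xi$ is affine in ξ, the matrix $\bar\pi_a=\mathbb E[\pi_X\mid a]$ couples the uniform law with $\bigotimes_iQ^{\langle a_i,\cdot\rangle}$. The biases $a_{ij}$, used independently across items, give a second coupling $\pi^a$ of these marginals. It has cost zero and $m(\pi^a)=a/s$.

Put $S(t)=2R\langle a,t\rangle$ and $M=D+8R\sqrt{Ds}$. Under the uniform law, the coordinates of $Y$ are centered, uncorrelated and bounded by 1. Chebyshev's inequality gives $\mathbb P(|S(Y)|>M-D)\le1/64$.

If $c_{yz}=0$, then $|S(z)-S(y)|\le D$. Truncating $S$ by $h_M$ changes this difference by at most $D$, and does not change it when $|S(y)|\le M-D$. Any coupling γ with uniform first marginal therefore satisfies

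$$\Big|\langle2a,m(\gamma)\rangle-\sum_{y,z}\gamma_{yz}\big[h_M(S(z))-h_M(S(y))\big]\Big|\le\frac D{64}+2M\langle c,\gamma\rangle.$$

The sum depends only on the marginals of γ. Apply this inequality to $\bar\pi_a$ and $\pi^a$, and average over $a$. Since $\mathbb Ea_{ij}^2=1/12$, $\mathbb E\langle c,\bar\pi_a\rangle\le\varepsilon$ and $2M\varepsilon\le D/200+D/25$, we obtain

$$\mathbb E\langle2a,\bar m(a)\rangle\ge\frac D6-\frac D{32}-2M\varepsilon\ge\frac D{12}.\tag{8}$$

On the other hand, $\bar m(a)$ is the multilinear interpolation of $x\mapsto m(\pi_x)$ on the grid, evaluated at $(\langle a_i,w\rangle)_{i,w}$. It is Lipschitz, and almost everywhere

$$\frac{\partial\bar m_{ij}}{\partial a_{ij}}=\frac1\tau\sum_{w\in\mathcal W}w_j\,\mathbb E\big[m_{ij}(\pi_{X^{iw+}})-m_{ij}(\pi_{X^{iw-}})\mid a\big].$$

For each $i$, we have $\sum_j|m_{ij}(\gamma)-m_{ij}(\gamma')|\le\|\gamma-\gamma'\|$. Integration by parts now gives

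$$\mathbb E\langle2a,\bar m(a)\rangle=\sum_{i,j}\mathbb E\Big[\Big(\frac14-a_{ij}^2\Big)\frac{\partial\bar m_{ij}}{\partial a_{ij}}\Big]\le\frac{D2^{s-1}}{4\tau}V(\pi)=\frac{D\,V(\pi)}{4Rs\delta}.$$

Comparing with (8) proves the claim. □

### 5.3 The exact trade-off

**Theorem 1.** *For all $\delta>0$, $\Delta\ge2$ and $0<\varepsilon\le1/400$,*

$$\Phi(\delta,\varepsilon,\Delta)\asymp\min\Big\{\frac{\delta\log\Delta}{\varepsilon^2},\ \omega\Big(\frac{\delta\sqrt{\log\Delta}}\varepsilon\Big)\Big\}.$$

*Proof.* The upper bound is Proposition 1. For the lower bound, choose

$$D=\lfloor\log_2\Delta\rfloor,\qquad T=D/(400\varepsilon)^2\ge1,\qquad u=\min(\delta\sqrt T,1/4),$$

$$s=\lfloor\min(T,\log_4(1/u))\rfloor\ge1,\qquad R=\lfloor\sqrt{T/s}\rfloor\ge1.$$

Use the instance of Section 5.1 with $\delta'=u/\sqrt T\le\delta$ in place of δ. It is well defined, since $4\delta'L\le u\sqrt s\,2^{s+1}\le\sqrt s\,2^{1-s}\le1$. Moreover, $s\ge\frac15\min(T,1+\log(1/u))$. Proposition 2 gives

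$$V(\pi)\ge u\sqrt s/6\ge\tfrac1{14}\min\{u\sqrt T,\omega(u)\}.$$

If $u=\delta\sqrt T$, this is $\gtrsim\Theta$, because $T\asymp\log\Delta/\varepsilon^2$. Otherwise it is at least $1/56$, while $\Theta\le1$. □

**Corollary 1.** *There is an absolute $\lambda_0>0$ with the following property. For $\lambda\le\lambda_0$, put*

$$K=\min\Big\{\Big(\frac{\delta\log\Delta}{\lambda^2}\Big)^{1/3},\ \omega\Big(\frac{\delta\sqrt{\log\Delta}}\lambda\Big)^{1/2}\Big\}.$$

*On every δ-regular instance of ambiguity at most Δ, every R-JOINT solution satisfies $V(\pi)\lesssim K$ and $\mathcal C(\pi)+\lambda V(\pi)-v^*\lesssim\lambda K$. On some such instance, every solution satisfies both reverse inequalities.*

*Proof.* Write $K=\min(K_1,K_2)$ in the displayed order, and let $t=\delta\sqrt{\log\Delta}/\lambda$. We have $K_2/\sqrt2\le\omega(t/K_2)\le K_2$. This is immediate for $t\ge1$. For $t<1$, put $l=1+\log(1/t)$ and note that $1+\log(K_2/t)=(l+1)/2+(\log l)/4\in[l/2,l]$. It follows that

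$$\Theta(\delta,\lambda K,\Delta)=\min\{K_1^3/K^2,\ \omega(t/K)\}\in[K/\sqrt2,K].$$

Compare an R-JOINT solution with the recoding of Proposition 1 at $\varepsilon=\lambda K$. This gives $\mathcal C(\pi)+\lambda V(\pi)-v^*\le C\lambda K$ for an absolute $C\ge1$, and hence both upper bounds.

In particular, every solution is $C\lambda K$-optimal. Take $\lambda_0=1/(400C)$, and use the instance of Theorem 1 for $\varepsilon=C\lambda K$. There, $V(\pi)\gtrsim\Theta(\delta,C\lambda K,\Delta)\ge K/(\sqrt2C^2)$. □

## 6 Improving the bound for binary covariates

A *binary instance* has $\mathcal X=\{0,1\}^P$, uniform μ, and uniform weights on pairs at Hamming distance one. Define $\Phi_P(\delta,\varepsilon)$ like Φ, but over δ-regular binary instances of arbitrary ambiguity.

### 6.1 Sharing a reference matrix between profiles

Write $\mathbb E$ for averaging under μ, and $\operatorname{Ent}(A)=\mathbb E[A\log(A/\mathbb EA)]$. Assume the logarithmic Sobolev inequality

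$$\operatorname{Ent}(A)\le\Lambda\sum_{\{x,x'\}}\nu_{xx'}\big(\sqrt{A_x}-\sqrt{A_{x'}}\big)^2\qquad\text{for all }A:\mathcal X\to\mathbb R_+.\tag{9}$$

By Gross's theorem [14], binary instances satisfy (9) with $\Lambda=P/2$.

**Proposition 3.** *Let $\varepsilon\le1$. Every δ-regular instance satisfying (9) has an ε-optimal recoding with $V(\pi)\lesssim\omega(\delta/\varepsilon+\Lambda\delta^2/\varepsilon^2)$.*

*Proof.* Set $\kappa=\varepsilon/33$. Consider families $\gamma=(\gamma_x)$ of nonnegative matrices with $\ell(\gamma_x)\le b_x$. Let $U(\gamma)$ be the average of the first two terms in (1), and define

$$J(\gamma)=\min_{k\ge0}\mathbb E\,\mathrm{KL}(\gamma_x|p_xk).$$

The minimum is attained at $k_e=\mathbb E\gamma_{x,e}/\bar p_y$, where $\bar p=\mathbb Ep_x$. This $k$ has row sums at most 1, and $J(\gamma)=\sum_e\mathbb E[\gamma_{x,e}\log(\gamma_{x,e}/(p_{x,y}k_e))]$. In particular, $J$ is continuous.

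Let $\gamma^t$ maximize $U-tJ$, with value $H(t)$. For $0<t\le\kappa$, each $\gamma^t_x$ solves (1) with $\eta=t$ and the associated $k$. Otherwise, replacing it would increase $U-tJ$.

To bound $J(\gamma^t)$, put $A_{x,e}=\max(\gamma^t_{x,e},p_{x,y}k_e)$ and $\bar A=\mathbb EA_x$. Then

$$J(\gamma^t)\le\sum_e\Big(\operatorname{Ent}(A_{\cdot,e})+\bar A_e\log\frac{\bar A_e}{\bar p_yk_e}+\mathbb E\Big[A_{x,e}\log\frac{\bar p_y}{p_{x,y}}\Big]\Big).$$

The second terms sum to at most $2\log2$, because $\bar A_e\le2\bar p_yk_e$. The third terms sum to at most 1, because $\ell_y(A_x)\le2p_{x,y}$ and $p\log_+(\bar p/p)\le\bar p/2$.

For an edge $\{x,x'\}$, use the notation of Lemma 2 and put $\hat A=\max(g,p_xk)$. Outside $\mathcal F$, we have $A_x=\hat A$. Hence $\sum_e(A_{x,e}^{1/2}-\hat A_e^{1/2})^2\le4u$. Since $\hat A$ is $A_{x'}$ with its rows rescaled,

$$\sum_e(\hat A_e^{1/2}-A_{x',e}^{1/2})^2\le\|\hat A-A_{x'}\|\le2\delta_0\le u.$$

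Thus $\sum_e(A_{x,e}^{1/2}-A_{x',e}^{1/2})^2\le10u$, and (9) gives

$$J(\gamma^t)\le3+10\Lambda\delta/\sqrt{\kappa t}.$$

This bound is integrable at $t=0$. The function $H$ is a maximum of affine functions with bounded slopes. It is therefore Lipschitz, with $H'(t)=-J(\gamma^t)$ almost everywhere. Choosing $\eta=\kappa/\max\{1,(\Lambda\delta/\kappa)^2\}$, we find

$$H(0)-H(\eta)\le3\eta+20\Lambda\delta\sqrt{\eta/\kappa}\le23\kappa.$$

Also $H(0)\ge1-v^*-9\kappa$, so $\mathbb E\langle r,\gamma^\eta_x\rangle\ge H(\eta)\ge1-v^*-32\kappa$. By (7), the associated recoding is ε-optimal, and its variation is at most $200\,\omega(\max\{\delta/\kappa,\Lambda\delta^2/\kappa^2\})$. □

### 6.2 Shifted scales

Fix integers $1\le d\le P$ and $N\ge1$. Given $X=x$, let $Y$ be uniform on $\{1,\dots,N\}^d$, and let $Z=Y+(x_1,\dots,x_d)$. Each of the first $d$ covariates shifts one item by one level. Set $c_{yz}=0$ if $z-y\in\{0,1\}^d$, and $c_{yz}=1$ otherwise. Then $v^*=0$, $V(p)=0$ and $V(q)=2d/(NP)$.

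**Proposition 4.** *If $\varepsilon\le1/400$ and $N\le\sqrt d/(20\varepsilon)$, every ε-optimal recoding of this instance has $V(\pi)\ge d/P$.*

*Proof.* Draw $X\sim\mu$ and $(Y,Z)\sim\pi_X$. Define

$$B=\sum_{i\le d}(2X_i-1)\Big(Y_i-\frac{N+1}2\Big),\qquad B'=\sum_{i\le d}(2X_i-1)\Big(Z_i-X_i-\frac{N+1}2\Big).$$

These variables have the same law, with mean zero and variance at most $dN^2/12$. With $M=2N\sqrt d$, both lie in $[-M,M]$ except with probability at most $1/24$.

Let $\hat X_i=\mathbb 1_{\{Z_i-Y_i=1\}}$, and let $W$ count the indices $i\le d$ with $\hat X_i\ne X_i$. On the event $c_{YZ}=0$, which has probability at least $1-\varepsilon$, we have $B-B'=W\ge0$. Since $\mathbb E[h_M(B)-h_M(B')]=0$,

$$\mathbb E\big[W\,\mathbb 1_{\{c_{YZ}=0,\ |B|\le M,\ |B'|\le M\}}\big]\le2M\varepsilon\le d/5.$$

Therefore $\mathbb EW\le d(1/5+1/24+\varepsilon)\le d/4$. If $X^{(i)}$ denotes $X$ with coordinate $i$ flipped, then

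$$1-2\mathbb P(\hat X_i\ne X_i)\le\tfrac12\mathbb E\|\pi_X-\pi_{X^{(i)}}\|.$$

Summing over $i\le d$ gives $d/2\le PV(\pi)/2$. □

### 6.3 The critical regularization weight

**Theorem 2.** *Let $P\ge1$ and $0<\varepsilon\le1/400$. Then*

$$\sup_{\delta>0}\frac{\Phi_P(\delta,\varepsilon)}\delta\asymp\frac{\sqrt P}\varepsilon.$$

*More precisely:*

1. *If $\delta\le4\varepsilon/P$, then $\Phi_P\le10\delta$.*
2. *If $\delta\ge4\varepsilon/P$, then $\Phi_P\lesssim\omega(P\delta^2/\varepsilon^2)$.*
3. *If $\delta\ge42\varepsilon/P$, then $\Phi_P\gtrsim\min(1,P\delta^2/\varepsilon^2)$.*

*Proof.* For the first item, let $\bar\pi$ be the μ-average of an optimal recoding, with marginals $\bar b$. Resampling the covariates one at a time gives $\mathbb E\|b_x-\bar b\|\le P\delta/2$. By Lemma 1, the recoding $\Gamma(\bar\pi,b_x)$ has excess cost at most $P\delta/4$ and variation at most $10\delta$.

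The second item follows from Proposition 3. For the third, apply Proposition 4 with

$$d=\min\{P,\lfloor(P\delta/(42\varepsilon))^2\rfloor\},\qquad N=\lfloor\sqrt d/(20\varepsilon)\rfloor\ge\sqrt d/(21\varepsilon).$$

This instance is δ-regular, since $V(q)\le42\varepsilon\sqrt d/P\le\delta$.

Finally, the first two items and $\omega(u)\le\sqrt u$ give $\Phi_P\lesssim\delta\sqrt P/\varepsilon$ for every δ. The third gives the reverse inequality at $\delta=42\varepsilon/\sqrt P$. □

No rule computing $\pi_x$ from $(c,p_x,q_x,\varepsilon)$ alone achieves this upper bound. Its guarantees for $P=1$ would make it ε-optimal and $O(1/\varepsilon)$-Lipschitz for all marginals, contrary to Theorem 1.

**Corollary 2.** *Let $\lambda\le1/800$ and $t=\delta\sqrt P/\lambda$. On δ-regular binary instances, every R-JOINT solution has $V(\pi)\lesssim\sqrt t$. If $t\ge84$, there is such an instance on which every solution has $V(\pi)\ge1$.*

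*Proof.* For $t\le1$, compare with the recoding of Theorem 2 at $\varepsilon=\lambda\sqrt t$. For $t>1$, use $V\le2$. The bound $V\le2$ also shows that every solution is $2\lambda$-optimal. The second claim then follows from Proposition 4 with $d=P$, $\varepsilon=2\lambda$ and $N=\lfloor\sqrt P/(20\varepsilon)\rfloor$. □

**Remark 1** (Recoding error). Take the shifted scales with $d=P$. JOINT recovers the truth exactly, because a variable in $\{0,1\}^P$ with mean $x$ equals $x$. The sets $S_x=\{z-y=x\}$ are disjoint. Comparing each profile with its $P$ neighbors gives $\mathbb E\pi_X(S_X)\le1/P+V(\pi)/2$ for any recoding. For $\lambda\le1/800$, the error rate (27) of [11] for R-JOINT is thus at least

$$1-\frac1P-O\Big(\big(\sqrt P/(N\lambda)\big)^{1/2}\Big).$$

Arbitrarily regular marginals therefore do not prevent the penalty from turning an exact recoding into an almost entirely wrong one.

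**Remark 2** (Relaxed marginals). Suppose that a family $\tilde\pi$ satisfies the relaxed constraints (15)–(20) of [11] with tolerance α around the true marginals. Lemma 1 turns it into a recoding with cost at most $\mathcal C(\tilde\pi)+\alpha$ and variation at most $16V(\tilde\pi)+10\delta$. If $\mathcal C(\tilde\pi)+\alpha\le\varepsilon$, the lower bounds of Propositions 2 and 4 thus apply to $16V(\tilde\pi)+10\delta$.

**Remark 3** (Costs derived from covariates). The cost in [11] is the mean distance between $X^A$ and $X^B$ given $Y^A=y$ and $Z^B=z$. Our upper bounds cover it after normalization. The costs of both examples can also be generated in this way, up to scale.

Let $\bar q=\mathbb Eq_x$, and center the rows and columns of $r$ under $p\otimes\bar q$ to obtain $r^\circ$, with $|r^\circ|\le2$. Halve μ. For each $y$, add an isolated profile of mass $1/(2|\mathcal Y|)$ in which $Y=y$ and $Z$ has law $\bar q_z(1+r^\circ_{yz}/2)$. For the distance $\mathbb 1_{\{x\ne x'\}}$, the derived cost is $1-\sum_x\mathbb P(x|y)\mathbb P(x|z)$. This equals $c_{yz}/(8|\mathcal Y|)$ plus row and column terms, which are constant over recodings. One must rescale ε and λ accordingly, and the graph is not the one built from this distance.

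## 7 Conclusions and perspectives

The worst-case trade-off between the two terms of R-JOINT is now known up to absolute constants in terms of δ, ε and Δ. No other penalty or algorithm can improve its order. For uniform binary covariates, the worst amplification and the critical weight are also determined, with no dependence on the number of categories.

Three questions remain. First, the pointwise bounds of Theorem 2 differ by the square root of a logarithm when $P\delta^2/\varepsilon^2$ is small. Second, our examples have many categories, and that of Section 5 has nonuniform edge weights, so short scales or particular graphs may allow better bounds. Third, we have treated the marginals as known. A full theory for choosing λ must also account for sampling error.
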